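\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=20mm,right=20mm,top=20mm,bottom=20mm]{geometry}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary*}{Corollary}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\underline{R}}
\DeclareMathOperator{\Trd}{Trd}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\chr}{char}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ord}{ord}

\title{On approximate algorithms for multiplication\\ in quaternion algebras and other division algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether approximation can save a multiplication in a non-split quaternion algebra, and show that it cannot. Over every field, characteristic $2$ included, the border rank and the rank of such an algebra are both $8$. In characteristic other than $2$, an associative division algebra of dimension $n$ has border rank $2n-1$ if it is a field, $2n$ if it is a quaternion algebra over the ground field, and more than $2n$ otherwise. Over the reals the lower bound $8$ holds on a neighbourhood of the quaternion tensor, and $6$, $7$, $8$ are typical ranks of the formats $3\times3\times4$, $3\times4\times4$, $4\times4\times4$ respectively.
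\end{abstract}

\begin{definition}
Let $T$ be a trilinear form over a field $F$, and put $O=F[[\eps]]$, $L=F((\eps))$. An \emph{approximate algorithm} of length $r$ for $T$ is a sum
\begin{equation}\label{alg}
\tilde T=\sum_{k=1}^r f_k\otimes g_k\otimes h_k
\end{equation}
of products of linear forms over $L$ such that $\tilde T$ has coefficients in $O$ and equals $T$ at $\eps=0$. The least possible $r$ is the \emph{border rank} $\BR(T)$. If only linear forms over $F$ are allowed, we get the \emph{rank} $R(T)\geq\BR(T)$. For an algebra these terms refer to its multiplication tensor.
\end{definition}

This is the usual border rank over $F$ (see [1]). We do not pass to the algebraic closure.

\begin{definition}
A \emph{division algebra} is an associative $F$-algebra $D$ of finite dimension $n\geq1$ in which all nonzero elements are invertible. If its centre $Z$ has dimension $m$, then $n=md^2$, and $d$ is the \emph{degree} of $D$. A \emph{non-split quaternion algebra} over $F$ is a division algebra with $Z=F$ and $d=2$.
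\end{definition}

It is known that $R(D)\geq 2n-1$, and de Groote [2] showed that equality is possible only for simple field extensions. Hamilton's quaternions have rank $8$ [3]. Lysikov [4] obtained the same value for all non-split quaternion algebras with $\chr F\neq2$, and then classified the semisimple algebras of almost minimal rank over infinite fields of such characteristic [5]. For noncommutative $D$, Bl\"aser [6] proved $R(D)\geq\frac52n-3$.

These results concern exact algorithms, and approximation does help for some division algebras. For example, a non-simple field extension of degree $4$ has rank at least $8$, while its border rank is $7$ by Theorem~\ref{division} below. For a quaternion algebra, polynomial equations for border rank cannot exclude the value $7$, since the algebra has Strassen's algorithm over $\bar F$. Our question is whether $7$ is attained over $F$, and more generally which division algebras have border rank $2n-1$ or $2n$.

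We first prove some lemmas on arbitrary division algebras. They combine Strassen's commutator argument [7] with substitution, as [6] does for the rank. The use of limits of subspaces comes from the border substitution method [8, 9].

Let $\Trd\colon D\to Z$ be the reduced trace. Fix a nonzero $F$-linear map $\lambda\colon Z\to F$ and put $\tau=\lambda\circ\Trd$, taking $\lambda=\mathrm{id}$ if $Z=F$. The form $\tau(xy)$ is symmetric and nondegenerate, and $\perp$ will refer to it. It identifies the multiplication tensor with
\[
T(x,y,z)=\tau(xyz).
\]
This form is cyclically symmetric, so every statement below may be shifted cyclically. A product of subspaces of $D$ means the span of the products of their elements. Dimensions are over $F$ unless stated otherwise.

Let $Y$ be a finite-dimensional $F$-space and $X$ an $L$-subspace of $Y((\eps))$. The \emph{limit} $\lim X\subseteq Y$ consists of the values at $\eps=0$ of the elements of $X\cap Y[[\eps]]$. This intersection is a direct summand of $Y[[\eps]]$, so $\dim\lim X=\dim_LX$.

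Fix an approximate algorithm \eqref{alg} for $T$. We may lengthen it by zero terms, and we may add to its linear forms any forms divisible by a high power of $\eps$. Such perturbations are Zariski dense. We therefore always assume that any $n$ or fewer of the $f_k$ are linearly independent, and likewise for the $g_k$ and the $h_k$. For $I\subseteq[r]=\{1,\dots,r\}$ put
\[
\tilde U_I=\bigcap_{k\in I}\ker f_k,\qquad \tilde V_I=\bigcap_{k\in I}\ker g_k,\qquad \tilde W_I=\bigcap_{k\in I}\ker h_k .
\]
Their limits $U_I,V_I,W_I\subseteq D$ have dimension $\max(n-|I|,0)$.

\begin{lemma}\label{cover}
If $I\cup J\cup M=[r]$, then $T$ vanishes on $U_I\times V_J\times W_M$. Moreover, $\dim U_IV_J\leq r-|I\cup J|$ for all $I,J$, and $r\geq2n-1$.
\end{lemma}

\begin{proof}
Each term of \eqref{alg} vanishes on $\tilde U_I\times\tilde V_J\times\tilde W_M$, which gives the first claim. For $M=[r]\setminus(I\cup J)$ we obtain $U_IV_J\subseteq W_M^\perp$, which gives the second. If $r\leq2n-2$, then $[r]$ is covered by two sets $I,J$ of size at most $n-1$, and $U_IV_J=0$ produces zero divisors.
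\end{proof}

From now on we write $r=2n-1+\gamma$.

\begin{lemma}\label{comm}
Let $I,J$ be disjoint, $|I|+|J|=n-1$, and $0\neq u\in U_{I\cup J}$. Put
\[
\Omega(x,y,v,w)=\tau\bigl((xu^{-1}y-yu^{-1}x)vw\bigr),\qquad x,y\in U_I,\ v\in V_J,\ w\in W_J.
\]
If one of the pairs $(x,y)$, $(v,w)$ is fixed, then $\Omega$ has rank at most $2\gamma$ as a bilinear form in the other pair.
\end{lemma}

\begin{proof}
Lift $u$ to $\tilde u\in\tilde U_{I\cup J}\cap D[[\eps]]$. The set $P=[r]\setminus(I\cup J)$ has $n+\gamma$ elements, and $f_k(\tilde u)\neq0$ for $k\in P$. The matrix of $\tilde T(\tilde u,\cdot,\cdot)$ is invertible over $O$. Hence the equation
\[
\tilde T(\tilde u,p(y,v),\cdot)=\tilde T(y,v,\cdot)
\]
defines a bilinear map $p$ with coefficients in $O$, equal to $u^{-1}yv$ at $\eps=0$. For $y\in\tilde U_I$ and $v\in\tilde V_J$ this equation is a linear relation among the $h_k$, $k\in P$. The space of such relations has a basis $c^1,\dots,c^\gamma$, so there are bilinear forms $b_t$ over $L$ with
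\[
f_k(\tilde u)\,g_k(p(y,v))=f_k(y)g_k(v)+\sum_{t=1}^\gamma b_t(y,v)c^t_k\qquad(k\in P).
\]
For $x\in\tilde U_I$ and $w\in\tilde W_J$ it follows that
\[
\tilde T(x,p(y,v),w)=\sum_{k\in P}\frac{f_k(x)f_k(y)g_k(v)h_k(w)}{f_k(\tilde u)}+\sum_{t=1}^\gamma a_t(x,w)b_t(y,v)
\]
with some bilinear forms $a_t$. The first sum is symmetric in $x,y$. Therefore
\[
\tilde T(x,p(y,v),w)-\tilde T(y,p(x,v),w)=\sum_{t=1}^\gamma\bigl(a_t(x,w)b_t(y,v)-a_t(y,w)b_t(x,v)\bigr).
\]
The right side satisfies both rank bounds. The left side has coefficients in $O$ and equals $\Omega$ at $\eps=0$, and the rank of a matrix cannot grow under this specialisation.
\end{proof}

\begin{lemma}\label{centre}
\textup{(a)} If $U_I\neq0$ and $\dim U_I-1+\gamma<n/2$, then $U_I\subseteq uK$ for some $u\in D$ and some field $K$ with $Z\subseteq K\subseteq D$.

\textup{(b)} If $\gamma<n/4$ and $|J|=n-1$, then $U_JV_JW_J\subseteq Z$.
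\end{lemma}

\begin{proof}
(a) Choose $J$ and $u$ as in Lemma~\ref{comm}, so that $|J|=\dim U_I-1$. For $c\neq0$ the form $\tau(cvw)$ is nondegenerate on $D\times D$, and its rank on $V_J\times W_J$ is at least $n-2|J|>2\gamma$. Hence $xu^{-1}y=yu^{-1}x$ for all $x,y\in U_I$. So the elements of $u^{-1}U_I$ commute, and they generate a field over $Z$.

(b) Let $c=uvw$ with nonzero $u\in U_J$, $v\in V_J$, $w\in W_J$. Apply Lemma~\ref{comm} with $I=\emptyset$. The form $\Omega(xu,yu,v,w)=\tau(x(yc-cy))$ on $D\times D$ has rank less than $n/2$. So the centraliser of $c$ is a division subalgebra of dimension greater than $n/2$, and it must be $D$.
\end{proof}

\begin{lemma}\label{degtwo}
Let $d=2$ and $r=9m-2$. Then $\chr F=2$. After a linear change of variables preserving $T$, there is a quadratic extension $K\subset D$ of $Z$ such that $\Trd K=0$ and
\[
ZU_I=ZV_I=ZW_I=K\quad\text{whenever } |I|=3m-1.
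\]
\end{lemma}

\begin{proof}
Put $s=3m-1$. Then $r=3s+1$ and $\gamma=m-1$. In the first two steps $I,J,M$ are pairwise disjoint sets of size $s$, so $U_I,V_J,W_M$ have dimension $m+1$. By Lemma~\ref{centre}(a), $A_I=ZU_I$ has the form $uK$ for a quadratic extension $K$ of $Z$. The same holds for $B_J=ZV_J$ and $C_M=ZW_M$, with fields that may at first be different.

Step 1. We show that $A_IB_J$ has dimension $2$ over $Z$ and equals $U_IV_J$. Since $KB_J$ is a left $K$-space, the only other possibility for the dimension is $A_IB_J=D$. Suppose that this holds. Then the $Z$-bilinear form $\beta_z(a,b)=\Trd(abz)$ on $A_I\times B_J$ is nonzero for every $z\neq0$.

By Lemma~\ref{cover}, $X=(U_IV_J)^\perp$ has dimension at least $4m-(s+1)=m$. For $z\in X$ the spaces $U_I,V_J$ are orthogonal under $\lambda\circ\beta_z$, and their dimensions add up to more than $2m$. Thus $\beta_z$ is degenerate, and its rank over $Z$ is at most $1$. Forms of rank at most $1$ that make up an additive group have a common left factor or a common right factor. The two cases are symmetric, so let $\beta_z(a,b)=\ell(a)\ell_z(b)$ for all $z\in X$. Choose $a\in U_I$ with $\ell(a)\neq0$. Then $z\mapsto\lambda\circ\beta_z(a,\cdot)$ embeds $X$ in the space of $F$-linear forms on $B_J$ vanishing on $V_J$. That space has dimension $m-1$, a contradiction.

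Hence $B_J=Kv$ for some $v$. The subspaces $u^{-1}U_I$ and $V_Jv^{-1}$ of $K$ both have dimension greater than $\frac12\dim K$. For a nonzero linear form $\psi$ on $K$ the form $\psi(\kappa_1\kappa_2)$ is nondegenerate, so $\psi$ cannot vanish on their product. This gives $U_IV_J=uKv=A_IB_J$.

Step 2. We show that $A_I,B_J,C_M$ do not depend on the index sets. Let $k$ be the index outside $I\cup J\cup M$, and take $0\neq w\in W_{M\cup\{k\}}\subseteq C_M$. By Lemma~\ref{cover} and Step 1, $\tau(A_IB_Jw)=0$. By Step 1 shifted cyclically, $B_JC_M$ has dimension $2$ over $Z$, so it equals $B_Jw$. Comparing dimensions, we get
\[
C_M=(A_IB_J)^\perp .
\]
If two sets $M$ differ by the exchange of one element, the same $I,J$ serve for both. So all $C_M$ are equal to one space $C$. In the same way $A_I=A$ and $B_J=B$ for all $I,J$, and $\tau(ABC)=0$.

Step 3. Now take $|J|=n-1\geq s$ and nonzero $u\in U_J$, $v\in V_J$, $w\in W_J$. They lie in $A,B,C$ respectively, and $uvw\in Z$ by Lemma~\ref{centre}(b). Replace the algorithm by $\tilde T(ux,yv,v^{-1}zu^{-1})$. This preserves $T$ and turns $u,v,w$ into $1$, $1$ and $vwu=uvw$. So now $A,B,C$ all contain $1$. As $AB$ and $BC$ have dimension $2$ over $Z$, we get that $A=B=C$ is a field $K$. From $\tau(K)=0$ and $Z$-linearity it follows that $\Trd K=0$. In particular $2=\Trd 1=0$.
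\end{proof}

For $m=1$ this already excludes length $7$ when $\chr F\neq2$. Characteristic $2$ needs a finer argument. In the next lemma $D=H$ is a non-split quaternion algebra, $r=7$, and the variables are chosen as in Lemma~\ref{degtwo}. Thus $U_I=V_I=W_I=K$ for all two-element sets $I$.

\begin{lemma}\label{slices}
There is a $3$-dimensional space $N_3$ of bilinear forms on $H$, all vanishing on $K\times H$ and on $H\times K$, such that
\[
\lim\,\lin\{f_k\otimes g_k\mid k\in[7]\}=\{T(\cdot,\cdot,z)\mid z\in H\}\oplus N_3 .
\]
\end{lemma}

\begin{proof}
For $I\subset[7]\setminus\{3\}$ with $|I|\leq3$, let $\alpha(I)$ be the least order in $\eps$ of a value of $f_3$ on $\tilde U_I\cap H[[\eps]]$. It is finite by our independence assumption. Define $\beta(J)$ and $\chi(M)$ in the same way from $g_3,\tilde V_J$ and $h_3,\tilde W_M$.

If such $I,J,M$ partition $[7]\setminus\{3\}$, only the third term of \eqref{alg} survives on $\tilde U_I\times\tilde V_J\times\tilde W_M$. So $\alpha(I)+\beta(J)+\chi(M)$ is positive when $T$ vanishes on $U_I\times V_J\times W_M$, and is zero otherwise. It is positive if all three sets have size $2$, because $\tau(K)=0$. It is zero if one set has size $3$. Indeed, fixing a nonzero value of the corresponding argument makes $T$ a nondegenerate bilinear form, and the other two subspaces have dimensions adding up to $5$. Writing sets as strings of digits, we obtain
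\begin{align*}
\alpha(12)+\beta(45)+\chi(67)&>0=\alpha(1)+\beta(45)+\chi(267),\\
\alpha(145)+\beta(\emptyset)+\chi(267)&=0=\alpha(145)+\beta(2)+\chi(67).
\end{align*}
Adding these gives $\alpha(12)+\beta(\emptyset)>\alpha(1)+\beta(2)$.

Let $N_3=\lim\lin\{f_k\otimes g_k\mid k\leq3\}$, and let $\nu=\sum_{k\leq3}c_kf_k\otimes g_k$ have coefficients in $O$. Restriction to $\tilde U_1\times\tilde V_2$ shows that $\ord c_3+\alpha(1)+\beta(2)\geq0$. Hence $\ord c_3+\alpha(12)+\beta(\emptyset)>0$, which says that at $\eps=0$ the form $\nu$ vanishes on $U_{12}\times H=K\times H$. Exchanging the roles of $\alpha$ and $\beta$ gives the same for $H\times K$.

Both summands in the statement lie in the limit on the left, which has dimension at most $7$. Their intersection is zero, since $T(\cdot,\cdot,z)$ is nondegenerate for $z\neq0$. This proves the equality.
\end{proof}

The dimension count in the next proof is a form of the $(111)$-test of border apolarity [10, 11].

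\begin{lemma}\label{seven}
A non-split quaternion algebra $H$ has no approximate algorithm of length $7$.
\end{lemma}

\begin{proof}
Suppose that it has one. By Lemma~\ref{degtwo}, $\chr F=2$ and $K=F(\theta)$ with $\Trd\theta=0$. Choose $e\in H$ with $\Trd e=0$ and $\Trd(\theta e)=1$. Then $\theta^2,e^2\in F$ and $e\theta=\theta e+1$. Let $\kappa\mapsto\kappa'$ be the $F$-linear derivation of $K$ with $\theta'=1$. Every $x\in H$ is uniquely $x_0+\dot xe$ with $x_0,\dot x\in K$, and
\begin{equation}\label{rules}
e\kappa=\kappa e+\kappa',\qquad \tau(x)=(\dot x)',\qquad pe\cdot qe\equiv pq'e\pmod K\qquad(\kappa,p,q\in K).
\end{equation}
The $F$-bilinear form $(pq)'$ on $K$ is nondegenerate.

Let $N_1,N_2$ be the spaces given by the cyclic shifts of Lemma~\ref{slices}, so that $N_i$ consists of forms in the two arguments other than the $i$-th. That lemma also shows that the seven terms of \eqref{alg} are linearly independent. The limit $E$ of their span therefore has dimension $7$. It contains $T$, and each $S\in E$ has unique representations
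\begin{equation}\label{three}
S(x,y,z)=\tau(\varphi_1(x)yz)+\nu_1=\tau(x\varphi_2(y)z)+\nu_2=\tau(xy\varphi_3(z))+\nu_3 .
\end{equation}
Here the $\varphi_i$ are linear operators on $H$, and $\nu_i$ is a trilinear form that belongs to $N_i$ whenever its $i$-th argument is fixed. We show that there are too few such $S$.

Step 1. We find the operators $\varphi_i$. Setting $x$, $y$, $z$ in turn equal to $1$ shows that any two of them are adjoint with respect to $\tau(xy)$. So they are all equal to one self-adjoint operator $\varphi$. Taking $x\in K$ shows that $\varphi$ is left $K$-linear. Being self-adjoint, it is also right $K$-linear.

The centraliser of $K$ is $K$, so $c=\varphi(1)\in K$. The map $x\mapsto\varphi(x)-cx$ vanishes on $K$, and its value $\sigma$ at $e$ commutes with $K$ by \eqref{rules}. Thus $\varphi(x)=cx+\sigma\dot x$ with $\sigma\in K$. The second summand is self-adjoint, as $\tau(\sigma\dot xy)=(\sigma\dot x\dot y)'$. Hence so is the first, which means that $c\in F$. Both $c$ and $\sigma$ depend linearly on $S$, and $c=1$ for $S=T$. So the subspace $E_0\subset E$ on which $c=0$ has dimension $6$.

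Step 2. We bound the kernel of $\sigma\colon E_0\to K$. Identify $H/K$ with $K$ by $x\mapsto\dot x$. Then $N_i$ is the annihilator of a nonzero $\omega_i\in K\otimes_FK$. Let $\Gamma_i\subset K^{\otimes3}$ be the $2$-dimensional space of tensors with an arbitrary element in position $i$ and $\omega_i$ in the other two positions. Let $\Lambda$ be the space of triples $(\rho_1,\rho_2,\rho_3)$ with $\rho_i\in\Gamma_i$ and $\rho_1+\rho_2+\rho_3=0$. For $S\in E_0$ define a linear form on $K^{\otimes3}$ by $S^\flat(p\otimes q\otimes s)=S(pe,qe,se)$.

If $\sigma=0$, then $S=\nu_1=\nu_2=\nu_3$. Such an $S$ vanishes as soon as one argument is in $K$, so it is determined by $S^\flat$. Also $S^\flat$ vanishes on every $\Gamma_i$. Hence
\begin{equation}\label{kernel}
\dim\ker\sigma\leq8-\dim(\Gamma_1+\Gamma_2+\Gamma_3)=2+\dim\Lambda .
\end{equation}

Step 3. We find the tensors $\omega_i$. Contracting the first factor with linear forms produces a line from $\Gamma_1=K\otimes\omega_1$, and at least a plane from $\Gamma_3=\omega_3\otimes K$. So $\Gamma_1\neq\Gamma_3$, and \eqref{kernel} gives $\dim\ker\sigma\leq5$. Thus some $S\in E_0$ has $\sigma\neq0$.

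For this $S$ and $z\in K$, equation \eqref{three} gives $\nu_3(x,y,z)=(\sigma\dot x\dot yz)'$. This form annihilates $\omega_3$ for every $z\in K$, so $\omega_3$ lies in the kernel of the multiplication $K\otimes K\to K$. The same applies to $\omega_1$ and $\omega_2$. Consequently
\[
\omega_i=\kappa_i\otimes\theta+\kappa_i\theta\otimes1\quad\text{for some }\kappa_i\in K^\times .
\]

Step 4. Let $\partial_1,\partial_2,\partial_3\colon K^{\otimes3}\to K$ send $p\otimes q\otimes s$ to $p'qs$, $pq's$, $pqs'$ respectively. If $\rho_i\in\Gamma_i$ has $t_i$ in position $i$, the formula for $\omega_i$ gives
\[
\partial_i\rho_i=0,\qquad \partial_j\rho_i=\kappa_it_i\quad(j\neq i).
\]
Applying the $\partial_j$ to the relation $\rho_1+\rho_2+\rho_3=0$, we see that for a triple in $\Lambda$ the three elements $\kappa_it_i$ have a common value $\xi$. This value determines the triple, so $\xi$ embeds $\Lambda$ in $K$.

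By \eqref{rules} and \eqref{three}, for every $S\in E_0$ the form $S^\flat(\rho)$ equals $(\sigma\,\partial_3\rho)'$ on $\Gamma_1$, $(\sigma\,\partial_1\rho)'$ on $\Gamma_2$, and $(\sigma\,\partial_2\rho)'$ on $\Gamma_3$. For a triple in $\Lambda$ this yields
\[
0=S^\flat(\rho_1+\rho_2+\rho_3)=3(\sigma\xi)'=(\sigma\xi)'.
\]
So $\sigma(E_0)$ and $\xi(\Lambda)$ are orthogonal in $K$, and $\dim\sigma(E_0)\leq2-\dim\Lambda$. Together with \eqref{kernel} this gives $\dim E_0\leq4$, a contradiction.
\end{proof}

\begin{theorem}\label{quaternion}
Let $H$ be a non-split quaternion algebra over an arbitrary field $F$. Then $\BR(H)=R(H)=8$.
\end{theorem}

\begin{proof}
By Lemma~\ref{seven} it remains to show that $R(H)\leq8$. For $\chr F\neq2$ this is proved in [4]. The following algorithm, which is two-component in the sense of [4], works in every characteristic.

Write $H=K\oplus Kj$, where $K$ is now a separable quadratic extension of $F$, $j^2=b\in F^\times$ and $j\kappa=\bar\kappa j$. Then
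\[
(x_1+jx_2)(y_1+y_2j)=z_1+z_2j,\qquad z_1=x_1y_1+b\,\overline{x_2y_2},\quad z_2=x_1y_2+\overline{x_2y_1}.
\]
Fix $\mu\in K\setminus F$ with trace $t$ and norm $q$, and use the same letter for multiplication by $\mu$. By separability $t$ and $2q$ are not both zero, and $F$ is infinite by Wedderburn's theorem. So there is $a\in F^\times$ with $ta\neq q$ and $ta\neq2q$. Put $c=a^2/(ta-q)$ and define an $F$-linear operator on $K$ by $\Phi(1)=1$, $\Phi(\mu)=c\mu$.

The composite operator $\Phi\mu$ has characteristic polynomial $X^2-tcX+cq$, with distinct roots $a$ and $aq/(ta-q)$. Hence $\Phi\mu$ and $\Phi^{-1}\bar\mu=q(\mu\Phi)^{-1}$ are diagonalisable over $F$. So is the adjoint $\Phi^*$ of $\Phi$ with respect to the nondegenerate form $\langle u,v\rangle=\Tr_{K/F}(uv)$. For $s\in K$ put
\begin{align*}
P_1(s)&=\langle s,\,y_2+\Phi^{-1}y_1\rangle, & Q_1(s)&=\langle x_2,s\rangle-\langle x_1,\Phi^{-1}s\rangle,\\
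P_2(s)&=\langle s,\,\mu y_1+b\,\Phi^{-1}\bar\mu y_2\rangle, & Q_2(s)&=b\langle x_2,s\rangle-\langle x_1,\Phi s\rangle .
\end{align*}
The product is determined by the four coordinates
\begin{alignat*}{2}
\Tr(z_1)&=\langle x_1,y_1\rangle+b\langle x_2,y_2\rangle&&=P_1(\Phi^*x_1)+Q_2(y_2),\\
\Tr(\mu z_1)&=\langle x_1,\mu y_1\rangle+b\langle x_2,\bar\mu y_2\rangle&&=P_2(\Phi^*x_2)-Q_1(\Phi\mu y_1),\\
\Tr(z_2)&=\langle x_1,y_2\rangle+\langle x_2,y_1\rangle&&=P_1(x_1)+Q_1(y_1),\\
\Tr(\bar\mu z_2)&=\langle x_1,\bar\mu y_2\rangle+\langle x_2,\mu y_1\rangle&&=P_2(x_2)-Q_2(\Phi^{-1}\bar\mu y_2).
\end{alignat*}
Each $P\in\{P_1,P_2,Q_1,Q_2\}$ is evaluated at two points $s$ and $\Psi s$, where $\Psi$ is diagonalisable. If $s=s_1e_1+s_2e_2$ in an eigenbasis of $\Psi$, both values are linear combinations of the two products $s_1\cdot P(e_1)$ and $s_2\cdot P(e_2)$. This makes eight products in all.
\end{proof}

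\begin{theorem}\label{division}
Let $D$ be a division algebra of dimension $n$ and degree $d$ over a field $F$.
\begin{enumerate}
\item[\textup{(a)}] If $d=1$, then $\BR(D)=2n-1$.
\item[\textup{(b)}] If $d=2$ and $\chr F\neq2$, then $\BR(D)\geq\frac94n-1$.
\item[\textup{(c)}] If $d\geq3$, then $\BR(D)\geq\bigl(\frac52-\frac1d\bigr)n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bound is in Lemma~\ref{cover}, and the case $n=1$ is trivial. Write $D=F(a_1,\dots,a_t)$, where $a_i$ has degree $n_i\geq2$ over $F(a_1,\dots,a_{i-1})$. Call a monomial reduced if its $i$-th exponent is less than $n_i$ for all $i$. The reduced monomials in the $a_i$ form a basis of $D$, and $a_i^{n_i}=p_i(a_1,\dots,a_i)$ for a linear combination $p_i$ of reduced monomials. Define polynomials in $L[X]$ by
\[
X_1=X,\qquad X_{i+1}=\eps^{-1}\bigl(X_i^{n_i}-p_i(X_1,\dots,X_i)\bigr).
\]
By induction $\deg X_i=n_1\cdots n_{i-1}$. So the reduced monomials in $X_1,\dots,X_t$ have degrees $0,\dots,n-1$ and form a basis of $\tilde D=L[X]/(X_{t+1})$.

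Products in this basis are computed by the rules $X_i^{n_i}\to p_i+\eps X_{i+1}$ and $X_{t+1}\to0$. The process terminates, since each new monomial has a lower degree in $X$, or the same degree and fewer factors. Hence the structure constants of $\tilde D$ lie in $F[\eps]$ and become those of $D$ at $\eps=0$. As $L$ is infinite, interpolation gives an algorithm of length $2n-1$ for $\tilde D$ over $L$.

(b) Lemma~\ref{degtwo} excludes the length $9m-2=\frac94n-2$, and hence all smaller lengths.

(c) A subfield of $D$ containing $Z$ has dimension at most $n/d$. So the conclusion of Lemma~\ref{centre}(a) fails when $\dim U_I=n/d+1$, and $\gamma\geq n/2-n/d$.
\end{proof}

The bound in (b) exceeds $2n$ when $Z\neq F$. The bound in (c) always does, since there $n\geq9$. We obtain a border rank counterpart, for division algebras, of the classifications in [2] and [5].

\begin{corollary*}
Let $D$ be a division algebra of dimension $n$ over a field $F$ with $\chr F\neq2$. Then $\BR(D)=2n-1$ if $D$ is a field, $\BR(D)=2n$ if $D$ is a quaternion algebra over $F$, and $\BR(D)>2n$ in all other cases.
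\end{corollary*}

In characteristic $2$ our proofs give the same conclusion except when $d=2$ and $Z\neq F$. We leave that case open.

Over $\mathbb R$ one can also approximate in the Euclidean topology. A rank is \emph{typical} for a format if it is attained on a nonempty open set of real tensors. The typical ranks form an interval that starts at the generic complex rank [12]. For the formats $3\times3\times4$, $3\times4\times4$ and $4\times4\times4$ the generic ranks are $5$, $6$ and $7$ (see the tables in [13]).

Let $\mathbb H$ be Hamilton's algebra and $\mathbb H_0$ its subspace of pure quaternions. Jain [14] showed that the product with its first factor restricted to a hyperplane has rank $7$. We show that this lower bound and the bound $8$ for $\mathbb H$ survive small perturbations. The proof counts real points on linear sections of the Segre variety, as is done for the format $3\times3\times5$ in [15].

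\begin{theorem}\label{real}
The multiplication maps $\mathbb H_0\times\mathbb H_0\to\mathbb H$, $\mathbb H_0\times\mathbb H\to\mathbb H$ and $\mathbb H\times\mathbb H\to\mathbb H$ have neighbourhoods in which every real tensor has rank at least $6$, $7$ and $8$ respectively. Hence these numbers are typical ranks of the formats $3\times3\times4$, $3\times4\times4$ and $4\times4\times4$.
\end{theorem}

\begin{proof}
The coordinates of the first map are, up to sign, the scalar product and the components of the cross product. They span the $4$-dimensional space $G$ of those bilinear forms $B$ on $\mathbb R^3$ for which $B(x,x)$ is a multiple of $q(x)=|x|^2$. This space contains no form of rank one.

Suppose that the map is a limit of tensors of rank at most $5$. The coordinates of the $t$-th tensor lie in a space $E_t$ spanned by five independent real forms of rank one. After passing to a subsequence, $E_t$ tends to a $5$-dimensional space $E$ containing $G$ and a real form $f\otimes g$ of rank one. Then
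\[
E=\{B\mid B(x,x)\in\lin(q,fg)\}.
\]
The complex forms of rank one in $E\otimes\mathbb C$ correspond to factorisations of singular members of the pencil $\lin(q,fg)$. Since $q$ is nonsingular, there are finitely many of them up to scalars. So $\mathbb P(E\otimes\mathbb C)$ meets the Segre variety $\mathbb P^2\times\mathbb P^2\subset\mathbb P^8$ properly.

The eigenvalues $\lambda_1\geq\lambda_2\geq\lambda_3$ of the quadratic form $fg$ are not all equal. Hence one of $\lambda_1q-fg$ and $fg-\lambda_3q$ is positive semidefinite of rank $2$, and it equals $a\bar a$ with linearly independent complex forms $a,\bar a$. Thus the intersection contains the two non-real points $a\otimes\bar a$ and $\bar a\otimes a$.

A proper intersection stays proper under a small change of the linear space, and each of its points persists. So for large $t$ the space $\mathbb P(E_t\otimes\mathbb C)$ meets the Segre variety in a finite set containing two non-real points and five real ones. This is impossible, as the variety has degree $6$.

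Next suppose that maps $\varphi_t$ of rank at most $6$ tend to the second map. Restricting the second argument to a suitable hyperplane leaves rank at most $5$. Every hyperplane of $\mathbb H$ has the form $\mathbb H_0u_t$ with $|u_t|=1$. So the maps $\varphi_t(x,yu_t)u_t^{-1}$ on $\mathbb H_0\times\mathbb H_0$ have rank at most $5$ and tend to the first map, which we have excluded. In the same way, hyperplanes $u_t\mathbb H_0$ in the first argument reduce the third map to the second.

Each of the three formats therefore has a typical rank above its generic rank, and the last assertion follows from [12].
\end{proof}

Almost all real $3\times3\times5$ tensors have rank at most $6$ [15, Theorem 1.2], so the typical ranks of the format $3\times3\times4$ are exactly $5$ and $6$. This corrects the statement, quoted in the introduction of [15], that $5$ is the only typical rank of this format.

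\smallskip
{\bf Bibliography}

\begin{enumerate}
\item P.~B\"urgisser, M.~Clausen, M.~A.~Shokrollahi. Algebraic complexity theory.~--- Springer, 1997.
\item H.~F.~de Groote. Characterization of division algebras of minimal rank and the structure of their algorithm varieties // SIAM Journal on Computing.~--- 1983.~--- vol.~12.
\item T.~D.~Howell, J.-C.~Lafon. The complexity of the quaternion product.~--- Technical Report TR 75-245, Cornell University, 1975.
\item V.~Lysikov. On bilinear algorithms for multiplication in quaternion algebras // arXiv:1206.5501.
\item V.~V.~Lysikov. On the algebras of almost minimal rank // Discrete Mathematics and Applications.~--- 2012.~--- vol.~22, no.~5--6.~--- pp.~493--510.
\item M.~Bl\"aser. Lower bounds for the bilinear complexity of associative algebras // Computational Complexity.~--- 2000.~--- vol.~9.
\item V.~Strassen. Rank and optimal computation of generic tensors // Linear Algebra and its Applications.~--- 1983.~--- vol.~52/53.
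\item J.~M.~Landsberg, M.~Micha\l ek. On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry // SIAM Journal on Applied Algebra and Geometry.~--- 2017.~--- vol.~1.
\item M.~Bl\"aser, V.~Lysikov. On degeneration of tensors and algebras // Proceedings of MFCS.~--- 2016.
\item W.~Buczy\'nska, J.~Buczy\'nski. Apolarity, border rank, and multigraded Hilbert scheme // Duke Mathematical Journal.~--- 2021.~--- vol.~170.
\item A.~Conner, A.~Harper, J.~M.~Landsberg. New lower bounds for matrix multiplication and $\det_3$ // Forum of Mathematics, Pi.~--- 2023.~--- vol.~11.
\item A.~Bernardi, G.~Blekherman, G.~Ottaviani. On real typical ranks // arXiv:1512.01853.
\item P.~Comon, J.~ten Berge. Generic and typical ranks of three-way arrays // arXiv:0802.2371.
\item H.~Jain. Bounds on the real tensor rank of octonion multiplication // arXiv:2608.16649.
\item P.~Breiding, S.~Eggleston, A.~Rosana. Typical ranks of random order-three tensors // arXiv:2407.08371.
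\end{enumerate}

\end{document}
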